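\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[Thm]{Result}
\newtheorem{cond}[Thm]{Condition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\gn}[1]{\lVert#1\rVert_{*}}
\allowdisplaybreaks

\title[Arbitrarily coupled random matrices]{Sharp correlation threshold for LES of arbitrarily coupled complex Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We take two $n\times n$ matrices, each having i.i.d.\ complex entries with the same law (centered, variance $1/n$, zero pseudo-variance, all moments finite), and assume nothing about their joint law. Let $\gamma_n$ be the average correlation between corresponding entries. Consider \textit{Linear Eigenvalue Statistics} (LESs) with $H^{2+\delta}$ test functions on the scale $n^{-a}$, where $0\le a<1/2$, in the bulk if $a>0$. We show that the LESs of the two matrices asymptotically coincide if $1-\gamma_n=o(n^{-2-2a})$. For complex Ginibre matrices this is sharp: joint Gaussianity can fail at the threshold, and above it every coupling of the two Gaussian limits occurs. For traces of powers of complex Ginibre matrices we find the exact correlation that each joint limit permits. We also construct two real or two complex Ginibre matrices whose spectra are exactly independent, although their mean squared Hilbert--Schmidt distance is $\mathcal{O}(n^{-1/2})$. For this last quantity we prove a lower bound of order $n^{-1}\log n$, which does not match the construction.
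\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In this paper, we determine how far a joint Central Limit Theorem (CLT) for the spectra of two correlated non-Hermitian matrices can be extended. Jana and Rani \cite{JR} considered two i.i.d.\ matrices whose $(i,j)$th entries are correlated, the $n^2$ pairs of entries being independent of each other. They stated a joint CLT for the linear eigenvalue statistics, and suggested an extension to mesoscopic scales. Bourgade, Cipolloni and Huang \cite{BCH} proved such a CLT, on macroscopic and mesoscopic scales, for two times of the matrix Ornstein--Uhlenbeck (OU) flow. Along the same flow, Ma and Meng \cite{MM} found the time at which the spectral radius decorrelates. In the Hermitian context, Kolupaiev \cite{Kol} asked how strongly two matrices can be correlated while their local statistics remain asymptotically independent. For pairs with decaying correlations he located the threshold at a correlation of about $1-n^{-1}$. Each of these works prescribes the form of the joint law. To the best of our knowledge, the extremal problem over all joint laws has not been treated for non-Hermitian matrices.

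Let us recall the statistics in question. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $X$, the \textit{Linear Eigenvalue Statistic} (LES) on the scale $n^{-a}$ around a point $v$ is
\[
\sum_{i=1}^n f\big(n^a(\lambda_i-v)\big).
\]
For a single i.i.d.\ matrix, the centered LES has a Gaussian limit, both for $a=0$ \cite{RS,RV,CES1} and in the bulk for $0<a<1/2$ \cite{CES2}.

In our setting each matrix still has i.i.d.\ entries, but the pairs of entries need not be independent. We measure the dependence by the average correlation $\gamma_n$ of corresponding entries. Along the OU flow the two LESs separate when $1-\gamma_n$ reaches $n^{-2a}$ \cite{BCH}. Theorem \ref{thm:threshold} shows that over all couplings of two complex Ginibre matrices the threshold is $n^{-2-2a}$. Below it the two LESs coincide, and this part holds for all complex entry laws satisfying the moment assumptions of \cite{JR}. At the threshold joint Gaussianity can already fail, and above it every coupling of the marginal limits is attained. Hence a lower bound on the correlation implies a joint CLT only in the range where that CLT is degenerate. Theorem \ref{thm:cost} describes the critical window, with the exact constant, for traces of powers of complex Ginibre matrices.

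Theorem \ref{thm:whole} concerns the entire spectrum. It gives two Ginibre matrices, real or complex, whose Hilbert--Schmidt distance tends to zero and whose spectra are independent for every $n$. Such a pair cannot be obtained by changing the diagonal of a Schur form, since moving $n$ eigenvalues by the spacing $n^{-1/2}$ already produces a distance of order one. For this last problem we do not determine the optimal rate.

Broadly, the proofs compare arbitrary couplings with the OU flow. Running the flow for a short time $t$ lowers the correlation by about $t/2$. We show that its effect on a statistic of entropy $h$ can be reproduced while lowering the correlation by only $\mathcal O(th/n^2)$. For this we use the transport inequalities of Talagrand \cite{Tal} and Otto--Villani \cite{OV}, and the two-time CLT of \cite{BCH} is an essential input. The full spectrum has infinite entropy, and we treat it by a second moment bound and a count of symmetric polynomials. Bounding the second moment of a likelihood ratio by orthogonal polynomials and partition counts is an idea used in correlation testing; see \cite{EH}.

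The results are stated in Section \ref{sec:main}, and Section \ref{sec:red} contains the general tools. The two theorems on LESs are proved in Section \ref{sec:les}, and the theorem on the full spectrum in Section \ref{sec:whole}.

\section{Notations}

We write $\mathbf D$ for the open unit disk, $\iota$ for the imaginary unit, $\|\cdot\|$ for the operator norm and $\hs{\cdot}$ for the Hilbert--Schmidt norm. The letters $c,C$ denote positive constants independent of $n$. The unordered spectrum of $X$ is $\Lambda(X)$.

A real $(\beta=1)$ or complex $(\beta=2)$ \textit{Ginibre matrix} has independent entries distributed as $n^{-1/2}$ times a standard real or complex Gaussian. Its law $\mu$ is the standard Gaussian measure for the Euclidean norm
\[
\gn{X}:=\sqrt{\beta n}\,\hs{X}.
\]
Gradients on matrix space and the Wasserstein distance $W_2$ refer to this norm. The relative entropy is $H(\nu|\mu)$. The OU flow is
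\[
X_t:=e^{-t/2}X_0+\sqrt{1-e^{-t}}\,G,
\]
where $G$ is an independent Ginibre matrix. Its semigroup $P_t$ is reversible for $\mu$, and multiplies a Hermite polynomial of degree $k$ by $e^{-kt/2}$. We choose optimal couplings measurably and glue couplings along common marginals without further comment \cite{Vil}.

\section{Main result}\label{sec:main}

We work under the following assumption.

\begin{cond}\label{cond}
Each of the $n\times n$ matrices $X^{(1)},X^{(2)}$ has i.i.d.\ entries distributed as $n^{-1/2}\chi$. Here $\chi$ is a fixed complex random variable with $\E\chi=\E\chi^2=0$, $\E|\chi|^2=1$, and all moments finite. The joint law of $(X^{(1)},X^{(2)})$ is arbitrary.
\end{cond}

A \textit{Ginibre pair} is an arbitrary coupling of $\mu$ with itself. For any pair, the average correlation of corresponding entries is
\[
\gamma_n:=\frac1n\,\Re\,\E\Tr\big(X^{(1)}(X^{(2)})^*\big).
\]
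In the model of \cite{JR} it is the real part of the parameter $\gamma$. It satisfies
\begin{equation}\label{eq:gamma}
\E\hs{X^{(1)}-X^{(2)}}^2=2n(1-\gamma_n),\qquad \E\gn{X^{(1)}-X^{(2)}}^2=2\beta n^2(1-\gamma_n).
\end{equation}

Fix $a\in[0,1/2)$ and $v\in\mathbf D$, with $v=0$ if $a=0$. Fix real functions $f_1,\dots,f_p\in H_0^{2+\delta}(\Omega)$, where $\delta>0$ and $\Omega$ is a disk centered at $0$ of radius greater than $1$. Let $\bL_n(X)\in\R^p$ be the vector of the LESs of $f_1,\dots,f_p$ on the scale $n^{-a}$ around $v$, minus its expectation under the law of $X^{(1)}$. By \cite{CES1,CES2}, each $\bL_n^{(j)}:=\bL_n(X^{(j)})$ converges in law to a centered Gaussian measure $\cN$.

\begin{Thm}[Threshold for linear eigenvalue statistics]\label{thm:threshold}\
\begin{enumerate}[(i)]
\item Under Condition \ref{cond}, if $n^{2+2a}(1-\gamma_n)\to0$, then $\bL_n^{(1)}-\bL_n^{(2)}\to0$ in probability.
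\item Let $\chi$ be Gaussian and $n^{2+2a}\varepsilon_n\to\infty$. For every coupling $\pi$ of $\cN$ with itself, there are complex Ginibre pairs with $1-\gamma_n\le\varepsilon_n$ for large $n$ such that $(\bL_n^{(1)},\bL_n^{(2)})$ converges in law to $\pi$.
\item Let $\chi$ be Gaussian and $\cN\neq\delta_0$. For every $\tau>0$ there are complex Ginibre pairs with $1-\gamma_n\le\tau n^{-2-2a}$ such that no subsequential limit of $(\bL_n^{(1)},\bL_n^{(2)})$ is Gaussian.
\end{enumerate}
\end{Thm}

For polynomial test functions the critical window can be described exactly. Put $T_k(X):=k^{-1}\Tr X^k$ and $T:=(T_k)_{k\ge1}$. Under Condition \ref{cond}, $T(X^{(j)})$ converges in finite dimensional distributions to $(\zeta_k/\sqrt k)_{k\ge1}$, where the $\zeta_k$ are independent standard complex Gaussians \cite{RS,BCG}. For a coupling $\pi$ of this limit with itself, define
\[
\mathcal C(\pi):=\frac12\int\sum_{k\ge1}|x_k-y_k|^2\,\pi(\dd x,\dd y)\in[0,\infty].
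\]

\begin{Thm}[Exact cost of a joint limit]\label{thm:cost}
Under Condition \ref{cond}, if $(T(X^{(1)}),T(X^{(2)}))$ converges to $\pi$ in finite dimensional distributions, then
\[
\liminf_{n\to\infty}n^2(1-\gamma_n)\ge\mathcal C(\pi).
\]
Conversely, every such coupling $\pi$ is the limit for a sequence of complex Ginibre pairs with $n^2(1-\gamma_n)\to\mathcal C(\pi)$.
\end{Thm}

In the next theorem the joint law of all the eigenvalues is prescribed exactly.

\begin{Thm}[Prescribed joint spectrum]\label{thm:whole}
There are absolute constants $c,C>0$ such that the following holds for real and for complex Ginibre matrices.
\begin{enumerate}[(i)]
\item For every $n$ and every coupling $\pi_n$ of the law of the Ginibre spectrum with itself, there is a Ginibre pair such that $(\Lambda(X^{(1)}),\Lambda(X^{(2)}))$ has law $\pi_n$ and
\[
1-\gamma_n\le Cn^{-3/2}.
\]
\item For large $n$, every Ginibre pair with independent spectra satisfies
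\[
1-\gamma_n\ge c\,n^{-2}\log n.
\]
\end{enumerate}
\end{Thm}

We end the section with some consequences and limitations.

\begin{enumerate}[(A)]
\item By Theorem \ref{thm:cost}, the least limit of $n^2(1-\gamma_n)$ at which $(\Tr X^k)_{k\le K}$ can be asymptotically independent for the two matrices is $1+\frac12+\dots+\frac1K$.

\item Lemmas \ref{lem:stable} and \ref{lem:build} apply to any statistic. By \cite[Theorem 2]{MM}, the rescaled spectral radius of a complex Ginibre matrix is asymptotically unchanged at OU times much smaller than $(n\log n)^{-1/2}$, and is asymptotically independent of its initial value at much larger times. Its threshold over all couplings is therefore $n^{-5/2}(\log n)^{-1/2}$.

\item The constructions do not extend to every entry law. If $\chi$ is uniform on $\{\pm1,\pm\iota\}$, then two values of $\chi$ satisfy $|\chi-\chi'|\le|\chi-\chi'|^2$. Hence $\E|\Tr (X^{(1)})^2-\Tr (X^{(2)})^2|\le4n(1-\gamma_n)$, and these traces coincide as soon as $1-\gamma_n=o(1/n)$.

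\item We do not use the covariance formula of \cite[Theorem 3.2]{JR}, which needs a correction. For jointly circular Gaussian entries that formula is affine in $\gamma$, whereas Wick's formula gives $\operatorname{Cov}(\Tr (X^{(1)})^2,\Tr (X^{(2)})^2)=2\gamma^2$.

\item The gap between the two bounds in Theorem \ref{thm:whole} remains open.
\end{enumerate}

\section{Primary reductions}\label{sec:red}

We shall use the following standard facts. Write $\operatorname{div}_\mu V=\operatorname{div}V-\langle X,V\rangle$, with the inner product of $\gn{\cdot}$.

\begin{result}[Transport inequalities]\label{res:transport}\
\begin{enumerate}
\item \cite[Theorem 8.3.1]{AGS} If a weakly continuous family of probability measures $\rho_s\mu$ with finite second moments solves $\partial_s\rho_s+\operatorname{div}_\mu V_s=0$ on $[0,1]$, then
\[
W_2(\rho_0\mu,\rho_1\mu)^2\le\int_0^1\!\int\gn{V_s}^2\rho_s^{-1}\,\dd\mu\,\dd s.
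\]
\item \cite{OV} For every probability measure $\nu$, $W_2(\nu,\nu P_t)^2\le\frac t2H(\nu|\mu)$.
\item \cite{Tal} For every probability measure $\nu$, $W_2(\nu,\mu)^2\le2H(\nu|\mu)$.
\end{enumerate}
\end{result}

The constant in (2) follows from (1). Indeed, the density $\rho_s$ of $\nu P_s$ has flux $-\frac12\nabla\rho_s$, and its entropy decreases at the rate $\frac12\int\gn{\nabla\rho_s}^2\rho_s^{-1}\dd\mu$.

\subsection{From Gaussian noise to arbitrary couplings}
The first lemma says that a statistic which is stable under the flow is stable under every sufficiently close coupling.

\begin{lemma}\label{lem:stable}
Assume Condition \ref{cond}, and let $X_0$ have the law of $X^{(1)}$. For every measurable $\R^p$-valued function $S$ of a matrix, every $b\in\R^p$ and all $t,\eta>0$,
\[
\Prob\big(|S(X^{(1)})-S(X^{(2)})|>2\eta\big)\le2\Prob\big(|S(X_t)-S(X_0)-b|>\eta\big)+n\sqrt{(1-\gamma_n)/t}.
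\]
\end{lemma}

\begin{proof}
Condition on the pair. The flows started from $X^{(1)}$ and $X^{(2)}$ have Gaussian laws at time $t$, with the same covariance. Their total variation distance is at most
\[
\frac{\gn{X^{(1)}-X^{(2)}}}{\sqrt{2\pi(e^t-1)}}.
\]
Sample $(Y^{(1)},Y^{(2)})$ from a maximal coupling of these two laws. By \eqref{eq:gamma}, $\Prob(Y^{(1)}\neq Y^{(2)})\le n\sqrt{(1-\gamma_n)/t}$. Each $(X^{(j)},Y^{(j)})$ is distributed as $(X_0,X_t)$. On $\{Y^{(1)}=Y^{(2)}\}$ we apply the triangle inequality, in which $b$ cancels.
\end{proof}

The second lemma is a converse for Gaussian entries.

\begin{lemma}\label{lem:build}
Let $X_0$ be Ginibre, and let $S_n$ be $\R^p$-valued statistics. Suppose that $(S_n(X_0),S_n(X_{t_n}))$ converges in law to a product $\nu\otimes\nu$, and that $n^2\varepsilon_n/t_n\to\infty$. Then every coupling $\pi$ of $\nu$ with itself is the limit law of $(S_n(X^{(1)}),S_n(X^{(2)}))$ for Ginibre pairs with $1-\gamma_n\le\varepsilon_n$ for large $n$.
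\end{lemma}

\begin{proof}
Fix a partition of $\R^p$ into $\nu$-continuity sets $B_1,\dots,B_m$. Let $X$ be Ginibre, let $J$ be the index of the cell containing $S_n(X)$, and let $\mu_j$ be the law of $X$ given $J=j$. Since $H(\mu_j|\mu)=-\log\Prob(J=j)$, we have $\E H(\mu_J|\mu)\le\log m$. Given $J$, let $(X,Z)$ be an optimal coupling of $\mu_J$ and $\mu_JP_{t_n/2}$. By Result \ref{res:transport}(2),
\begin{equation}\label{eq:XZ}
\E\gn{X-Z}^2\le\tfrac14t_n\log m.
\end{equation}

The pair $(J,Z)$ has the same law as the cell of $S_n(X_0)$ together with $X_{t_n/2}$. By reversibility, $p_j:=\Prob(J=j\,|\,Z)$ equals $P_{t_n/2}\mathbf 1_{\{S_n\in B_j\}}(Z)$. Consequently,
\[
\E p_j\to\nu(B_j),\qquad \E p_j^2=\Prob\big(S_n(X_0)\in B_j,\ S_n(X_{t_n})\in B_j\big)\to\nu(B_j)^2.
\]
Let $\theta$ be the minimum of $p_j/\nu(B_j)$ over the cells of positive mass. Then $0\le\theta\le1$, and $\theta\to1$ in probability. Given $Z$, choose $(J_1,J_2)=(j,l)$ with probability
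\[
\theta\,\pi(B_j\times B_l)+\mathbf 1_{\{j=l\}}\big(p_j-\theta\nu(B_j)\big).
\]
These numbers are nonnegative and both marginals equal $(p_j)$. For $i=1,2$, sample $X^{(i)}$ from the law of $X$ given $Z$ and $J=J_i$.

Each $(X^{(i)},Z)$ is distributed as $(X,Z)$. Thus we have a Ginibre pair, and \eqref{eq:gamma} and \eqref{eq:XZ} give $1-\gamma_n\le n^{-2}t_n\log m=o(\varepsilon_n)$. The two statistics fall in $B_j\times B_l$ with probability tending to $\pi(B_j\times B_l)$. To finish, take partitions whose mesh tends to zero on compact sets, and let the partition change sufficiently slowly with $n$.
\end{proof}

\subsection{Perturbation of traces of powers}
Let $\mathcal G_K(X)$ be the Gram matrix with entries $n^{-1}\Tr(X^j(X^*)^l)$, $0\le j,l<K$.

\begin{lemma}\label{lem:powers}
Suppose that $\|X^j\|\le M$ for $0\le j<K$, and that $\hs{D}\le(2KM)^{-1}$. Then
\[
\Big(\sum_{k\le K}|T_k(X+D)-T_k(X)|^2\Big)^{1/2}\le\Big(\sqrt{n\|\mathcal G_K(X)\|}+M\sqrt K\Big)\hs{D}.
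\]
\end{lemma}

\begin{proof}
Let $Y_s=X+sD$ for $0\le s\le1$. We have $Y_s^j-X^j=s\sum_{i<j}Y_s^iDX^{j-1-i}$. By induction on $j<K$, this gives $\hs{Y_s^j-X^j}\le2KM^2\hs D\le M$ and $\|Y_s^j\|\le2M$. Now
\[
T_k(X+D)-T_k(X)=\Tr(DX^{k-1})+\int_0^1\Tr\big(D(Y_s^{k-1}-X^{k-1})\big)\dd s.
\]
The squared moduli of the first terms sum to at most $n\|\mathcal G_K(X)\|\hs D^2$, and each integral is at most $M\hs D$ in modulus.
\end{proof}

If $X$ has the law in Condition \ref{cond}, then $\|X\|\le3$ with probability tending to one \cite[Chapter 5]{BS}. Also $\mathcal G_K(X)$ tends to the identity in $L^2$ for fixed $K$, by the standard convergence of the $*$-moments to those of a circular element. Let $Y$ be any random matrix such that $\hs{X-Y}\to0$ in probability. Then, for fixed $K$ and $\eta>0$,
\begin{equation}\label{eq:lip}
\Prob\Big(\sum_{k\le K}|T_k(X)-T_k(Y)|^2\le(1+\eta)\,n\hs{X-Y}^2\Big)\to1.
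\end{equation}

\section{Joint limits of linear eigenvalue statistics}\label{sec:les}

\subsection{The threshold}
We first quote the two-time CLT.

\begin{result}[{\cite[Theorems 2.2, 2.3 and Remark 2.5]{BCH}}]\label{res:BCH}
Let $X_0$ have the law in Condition \ref{cond}, let $f\in H_0^{2+\delta}(\Omega)$ be real, and let $\tau\in(0,1]$. The centered LESs of $X_0$ and $X_{\tau n^{-2a}}$ on the scale $n^{-a}$ converge jointly to a centered Gaussian vector.

If $a>0$, both variances are $\Gamma(0)=\frac1{4\pi}\int|\nabla f|^2$, and the covariance is
\[
\Gamma(\tau)=\frac1{\pi^2}\iint\partial_{\bar z}f(z)\,\partial_wf(w)\frac{r}{(r+|z-w|^2)^2}\,\dd^2z\,\dd^2w,\qquad r=\tau(1-|v|^2).
\]

If $a=0$, put $q=e^{-\tau/2}$ and $\kappa=\E|\chi|^4-2$. Let $m_f$ be the difference of the averages of $f$ over $\mathbf D$ and $\partial\mathbf D$, and let $\hat f_k$ be its Fourier coefficients on $\partial\mathbf D$. The variances are $V+\kappa m_f^2$ and $V+\kappa q^4m_f^2$, where $V=\frac1{4\pi}\int_{\mathbf D}|\nabla f|^2+\frac12\sum_k|k||\hat f_k|^2$. The covariance is
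\begin{equation}\label{eq:macro}
-\frac1{\pi^2}\iint_{\mathbf D^2}\partial_{\bar z}f(z)\,\partial_wf(w)\,\partial_z\partial_{\bar w}\log Q\;\dd^2z\,\dd^2w+\frac12\sum_k|k|q^{|k|}|\hat f_k|^2+\kappa q^2m_f^2,
\end{equation}
where $Q=(1-q^2)(1-|z|^2)+|z-qw|^2$.
\end{result}

We need the behavior of this limit at very small and at very large times.

\begin{lemma}\label{lem:times}\
\begin{enumerate}
\item In Result \ref{res:BCH}, the limiting variance of the difference of the two LESs tends to zero as $\tau\to0$.
\item If $X_0$ is complex Ginibre and $n^{2a}t_n\to\infty$, then $(\bL_n(X_0),\bL_n(X_{t_n}))$ converges in law to $\cN\otimes\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Sobolev embedding, $\nabla f$ is bounded and continuous. The kernel $r/(\pi(r+|u|^2)^2)$ is an approximate identity as $r\to0$, which settles the case $a>0$. For $a=0$, put $r=(1-q^2)(1-|z|^2)$ and $u=z-qw$. Differentiation gives
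\[
-\partial_z\partial_{\bar w}\log Q=\frac{q(1-q^2)(1-q\bar zw)}{Q^2}=\frac{qr}{(r+|u|^2)^2}+\frac{q(1-q^2)\,\bar zu}{(r+|u|^2)^2}.
\]
As $q\to1$, the first term contributes $\frac1{4\pi}\int_{\mathbf D}|\nabla f|^2$ to \eqref{eq:macro}, by dominated convergence in $z$. The second has $L^1(\dd^2w)$ norm at most $C(1-q^2)^{1/2}(1-|z|^2)^{-1/2}$, whose integral over $\mathbf D$ tends to zero. So the covariance and both variances tend to $V+\kappa m_f^2$.

(2) Let $\phi=\exp(\iota\,\xi\cdot\bL_n)$ with $\xi\in\R^p$. The joint characteristic function factorizes in the limit once we show that
\begin{equation}\label{eq:mix}
\|P_{t_n}\phi-\E\phi\|_{L^2(\mu)}\to0.
\end{equation}
For $a=0$ the left side is at most $e^{-t_n/2}$. For $a>0$, let $\phi_k$ be the Hermite component of $\phi$ of degree $k$, and set
\[
c_n(\tau):=\sum_{k\ge0}\|\phi_k\|_{L^2(\mu)}^2\exp(-k\tau n^{-2a}/2).
\]
These functions are holomorphic and bounded by $1$ on $\Re\tau>0$. For $\tau\in(0,1]$ we have $c_n(\tau)=\E[\phi(X_0)\overline{\phi(X_{\tau n^{-2a}})}]\to e^{\Gamma(\tau)-\Gamma(0)}$, by Result \ref{res:BCH} with $f=\sum\xi_if_i$. Since $\Gamma$ is holomorphic on $\Re\tau>0$, Vitali's theorem extends this convergence to all $\tau>0$.

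The square of the norm in \eqref{eq:mix} is $c_n(2n^{2a}t_n)-|\E\phi|^2$, and $c_n$ is nonincreasing on $(0,\infty)$. Its upper limit is therefore at most $e^{-\Gamma(0)}(e^{\Gamma(\tau)}-1)$ for every $\tau$. Finally $\Gamma(\tau)\to0$ as $\tau\to\infty$, because the kernel is at most $1/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) We may assume $p=1$. Apply Lemma \ref{lem:stable} with $S=\bL_n$, $t=\tau n^{-2a}$ and $b=\E\bL_n(X_t)$. For fixed $\tau$, its last term tends to zero as $n\to\infty$. We then let $\tau\to0$ and use Lemma \ref{lem:times}(1).

(ii) Apply Lemma \ref{lem:build} with $t_n=n^{-2a}(n^{2+2a}\varepsilon_n)^{1/2}$. Its hypothesis is Lemma \ref{lem:times}(2).

(iii) Choose $\eta>0$ such that $(\cN\otimes\cN)(|x-y|>\eta)>1/2$. Let $A_n$ be the infimum of $n^{2+2a}(1-\gamma_n)$ over the Ginibre pairs satisfying
\begin{equation}\label{eq:sep}
\Prob\big(|\bL_n^{(1)}-\bL_n^{(2)}|>\eta\big)\ge1/2.
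\end{equation}
It is finite for large $n$, because an independent pair qualifies. Suppose that $A_n\to\infty$ along a subsequence. Take $\varepsilon_n=\frac12A_nn^{-2-2a}$ on that subsequence and $\varepsilon_n=1$ elsewhere. Then (ii) with $\pi=\cN\otimes\cN$ contradicts the definition of $A_n$. Hence there is a constant $A$ such that, for large $n$, some pair satisfies \eqref{eq:sep} and $1-\gamma_n\le An^{-2-2a}$.

Use this pair with probability $\theta=\min\{1/2,\tau/A\}$, and use two equal Ginibre matrices otherwise (and for small $n$). The mixture is a Ginibre pair with $1-\gamma_n\le\tau n^{-2-2a}$. In any subsequential limit, the difference of the two vectors equals $0$ with probability at least $1/2$, and has norm at least $\eta$ with probability at least $\theta/2$. No Gaussian vector has both properties.
\end{proof}

\subsection{The critical window}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
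\textbf{Lower bound.} We may pass to a subsequence along which $n^2(1-\gamma_n)$ tends to its lower limit, and assume that this limit is finite. Then $\hs{X^{(1)}-X^{(2)}}\to0$ in probability. By \eqref{eq:lip}, \eqref{eq:gamma} and Fatou's lemma,
\[
\int\sum_{k\le K}|x_k-y_k|^2\,\dd\pi\le2(1+\eta)\liminf n^2(1-\gamma_n).
\]
Let $\eta\to0$ and $K\to\infty$.

\textbf{Coordinates for the construction.} Fix $K$ and put
\[
F:=\sqrt2\,(\Re T_1,\Im T_1,\dots,\Re T_K,\Im T_K).
\]
Let $k_i$ be the degree of $F_i$. Under $\mu$, the limit law $\cN_K$ of $F$ has density $\mathfrak n(u)\propto\exp(-\frac12\sum k_iu_i^2)$. Each $F_i$ is homogeneous and harmonic, so $\operatorname{div}_\mu\nabla F_i=-k_iF_i$. Moreover $\nabla\Re T_k=(X^*)^{k-1}/(2n)$ and $\nabla\Im T_k=\iota(X^*)^{k-1}/(2n)$. The convergence of $\mathcal G_K$ therefore gives
\begin{equation}\label{eq:gram}
\langle\nabla F_i,\nabla F_j\rangle\to\delta_{ij}\quad\text{in }L^2(\mu).
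\end{equation}

Fix a large $R$, a number $\alpha\in(0,1)$, and a smooth probability density $\varphi$ on $\R^{2K}$ supported in the ball of radius $\alpha$. For $|x|\le R$ define
\[
g_x(u):=\alpha+(1-\alpha)\frac{\varphi(u-x)}{\mathfrak n(u)},\qquad \rho_x:=g_x(F)+1-\int g_x(F)\,\dd\mu.
\]
The $g_x$ are uniformly bounded and equicontinuous, and $\int g_x\,\dd\cN_K=1$. Thus $\int g_x(F)\,\dd\mu\to1$ uniformly in $x$. For large $n$, $\rho_x$ is then a probability density with respect to $\mu$, and $\rho_x\ge\alpha/2$.

\textbf{Moving one bump to another.} We claim that, uniformly in $|x|,|y|\le R$,
\begin{equation}\label{eq:bump}
W_2(\rho_x\mu,\rho_y\mu)^2\le|x-y|^2+o(1).
\end{equation}
Let $x_s=x+s(y-x)$ and $w_s=(g_{x_s}-\alpha)(y-x)$. Then
\[
\partial_sg_{x_s}=-\sum_i\big(\partial_iw_{s,i}-k_iu_iw_{s,i}\big).
\]
Lift this flux to matrix space by setting $V_s=\sum_iw_{s,i}(F)\nabla F_i$. A direct calculation shows that $\partial_s\rho_{x_s}+\operatorname{div}_\mu V_s=e_s-\int e_s\,\dd\mu$, where
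\[
e_s=\sum_{i,j}\partial_jw_{s,i}(F)\big(\langle\nabla F_i,\nabla F_j\rangle-\delta_{ij}\big).
\]
By \eqref{eq:gram}, $e_s\to0$ in $L^2(\mu)$ uniformly. Solve $\operatorname{div}_\mu\nabla\psi_s=e_s-\int e_s\,\dd\mu$ in the Hermite basis. The solution satisfies $\|\nabla\psi_s\|_{L^2(\mu)}\le\|e_s\|_{L^2(\mu)}$. Applying Result \ref{res:transport}(1) to the flux $V_s-\nabla\psi_s$, and using \eqref{eq:gram} again, we obtain
\[
W_2(\rho_x\mu,\rho_y\mu)^2\le\int_0^1\!\int\frac{|w_s|^2}{g_{x_s}}\,\dd\cN_K\,\dd s+o(1).
\]
Since $|w_s|\le|x-y|\,g_{x_s}$, this proves \eqref{eq:bump}.

\textbf{Mixing the bumps and correcting the marginals.} Write the projection of $\pi$ on the first $K$ traces in the coordinates $F$, and let $\pi_R$ be this measure conditioned on $|x|,|y|\le R$. Sample $(x,y)$ from $\pi_R$, and then sample $(Y^{(1)},Y^{(2)})$ from an optimal coupling of $\rho_x\mu$ and $\rho_y\mu$. By \eqref{eq:bump},
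\[
\limsup_n\E\gn{Y^{(1)}-Y^{(2)}}^2\le\int|x-y|^2\,\dd\pi_R,
\]
and the limit of the right side as $R\to\infty$ is at most $4\mathcal C(\pi)$. With probability at least $1-2\alpha-o(1)$, we have $|F(Y^{(1)})-x|\le\alpha$ and $|F(Y^{(2)})-y|\le\alpha$.

Let $\pi_R^{(j)}$ be the $j$th marginal of $\pi_R$. The density of $Y^{(j)}$ is $\bar\rho_j=\int\rho_x\,\pi^{(j)}_R(\dd x)$, and
\[
\lim_n\|\bar\rho_j-1\|_{L^2(\mu)}=(1-\alpha)\big\|(\varphi*\pi^{(j)}_R)/\mathfrak n-1\big\|_{L^2(\cN_K)}.
\]
The measure $\pi_R^{(j)}$ has compact support and a bounded density with respect to $\cN_K$, and this density tends to $1$ in $L^2(\cN_K)$ as $R\to\infty$. So the right side tends to zero if we let $\alpha\to0$ and then $R\to\infty$.

By Result \ref{res:transport}(3), we can attach Ginibre matrices $X^{(j)}$ such that
\[
\E\gn{X^{(j)}-Y^{(j)}}^2\le2H(\bar\rho_j\mu|\mu)\le2\|\bar\rho_j-1\|^2_{L^2(\mu)}.
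\]
By \eqref{eq:lip}, $|F(X^{(j)})-F(Y^{(j)})|\le2\gn{X^{(j)}-Y^{(j)}}$ with probability tending to one. Thus the correction changes both the cost and the law of the traces by arbitrarily little. Take the limits $n\to\infty$, $\alpha\to0$, $R\to\infty$, $K\to\infty$ in this order, and choose a diagonal sequence. We get Ginibre pairs with limit $\pi$ and $\limsup4n^2(1-\gamma_n)\le4\mathcal C(\pi)$. The lower bound gives equality.
\end{proof}

\section{Pairs with prescribed joint spectrum}\label{sec:whole}

In this section we prove Theorem \ref{thm:whole}. Throughout, $X$ is a real or complex Ginibre matrix, $\Lambda=\Lambda(X)$, and $\mu_\Lambda$ is the law of $X$ given $\Lambda$. Although $\mu_\Lambda$ is singular, we shall show that it is close to $\mu$ in $W_2$.

\subsection{Conditional expectations of polynomials}
We introduce a family of weighted \textit{atoms}. In the complex case, the atoms are the functions $z^i\bar z^j$ of one eigenvalue, with weight $i+j$. In the real case we use the eigenvalues of $\sqrt nX$. The atoms for a real eigenvalue $\lambda$ are the $\lambda^i$, with weight $i$. The atoms for a pair $x\pm\iota y$, $y>0$, are
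\[
x^iy^{2j}\ \ (j\ge0)\quad\text{and}\quad x^iy^{2j-1}\omega(y)\ \ (j\ge1),\qquad \omega(y):=\frac{e^{-2y^2}}{\int_{2y}^\infty e^{-u^2/2}\,\dd u},
\]
both with weight $i+2j$. In either case there are at most $k+2$ atoms of weight $k$.

A multiset $\mathbf m$ of atoms is \textit{admissible} if it consists of $n$ atoms in the complex case, or of $r$ real atoms and $s$ pair atoms with $r+2s=n$ in the real case. Its weight $|\mathbf m|$ is the sum of the weights. Let $\Phi_{\mathbf m}(\Lambda)$ be the product of its atoms, averaged over their assignments to the eigenvalues or pairs. In the real case we set $\Phi_{\mathbf m}=0$ unless there are exactly $r$ real eigenvalues.

\begin{lemma}\label{lem:rank}
If $p$ is a polynomial of degree at most $k$ in the real coordinates of $X$, then $\E[p(X)|\Lambda]$ is a linear combination of the $\Phi_{\mathbf m}$ with $|\mathbf m|\le k$.
\end{lemma}

\begin{proof}
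The law $\mu_\Lambda$ is invariant under unitary conjugation in the complex case and orthogonal conjugation in the real case. By averaging, we may assume that $p$ has the same invariance. We then evaluate $p$ at a Schur form, with the eigenvalues of each type in uniformly random order.

In the complex case, the entries above the diagonal are independent Gaussians, independent of the eigenvalues \cite[Chapter 6]{HKPV}. Integrating them out leaves a polynomial of degree at most $k$ in the $\lambda_i,\bar\lambda_i$. Averaging over the order proves the claim.

In the real case, the Schur form of $\sqrt nX$ has $1\times1$ diagonal blocks $\lambda$ and $2\times2$ diagonal blocks
\[
\begin{pmatrix}x&b\\-c&x\end{pmatrix},\qquad bc=y^2>0.
\]
The Jacobian is a function of the eigenvalues times a factor $|b-c|$ for each $2\times2$ block \cite[Theorem 5.1]{Ede}. Put $u=|b+c|$. Then $|b-c|\,\dd b\,\dd c=\dd u\,\dd(y^2)$ and $b^2+c^2=u^2-2y^2$. Hence, given the eigenvalues, the entries above the blocks are standard Gaussians, each $u$ has density proportional to $e^{-u^2/2}$ on $[2y,\infty)$, and all these variables are independent.

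Integrate out the entries above the blocks. The result is a polynomial of degree at most $k$ in the diagonal blocks, invariant under conjugation of each $2\times2$ block by $O(2)$. The invariants of such a block are generated by $x,y^2,u^2$, of degrees $1,2,2$. Integration by parts gives
\[
\E[u^{2j}|y]=(2j-1)\,\E[u^{2j-2}|y]+(2y)^{2j-1}\omega(y).
\]
So integrating out $u$ turns a monomial of degree $l$ into a combination of pair atoms of weight at most $l$. We conclude by averaging over the order.
\end{proof}

\subsection{Entropy after adding noise}
Define $h(t):=\E H(\mu_\Lambda P_t|\mu)$.

\begin{lemma}\label{lem:entropy}
For all $t>0$ and $0<\theta\le1$,
\[
h(t)\le\log(n+1)+n\log(1/\theta)+4\theta/t^2.
\]
\end{lemma}

\begin{proof}
Let $(H_\alpha)$ be the orthonormal Hermite basis of $L^2(\mu)$, and put $b_\alpha=\E|\E[H_\alpha|\Lambda]|^2$. The sum $\sum_{|\alpha|\le k}b_\alpha$ is the squared Hilbert--Schmidt norm of conditional expectation restricted to polynomials of degree at most $k$. This map is a contraction, so the sum is at most its rank. By Lemma \ref{lem:rank}, the rank is at most $\#\{\mathbf m:|\mathbf m|\le k\}$. Multiplying by $(1-e^{-t})e^{-tk}$ and summing over $k$, we obtain
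\[
\sum_\alpha e^{-t|\alpha|}b_\alpha\le\sum_{\mathbf m}e^{-t|\mathbf m|}=:Z(t).
\]

An admissible multiset is determined by its atoms of positive weight and, in the real case, by $r$. It has at most $n$ such atoms. Attaching a factor $\theta$ to each of them gives
\[
Z(t)\le(n+1)\,\theta^{-n}\prod_{k\ge1}(1-\theta e^{-tk})^{-(k+2)}.
\]
Since $\sum_kke^{-sk}=(2\sinh(s/2))^{-2}\le s^{-2}$, the logarithm of the product is at most
\[
\sum_{j\ge1}\frac{\theta^j}{j}\sum_{k\ge1}3ke^{-tjk}\le\frac{3\theta}{t^2}\sum_{j\ge1}j^{-3}\le\frac{4\theta}{t^2}.
\]

It follows that $R_\Lambda:=\sum_\alpha e^{-t|\alpha|/2}\,\E[H_\alpha|\Lambda]\,H_\alpha$ belongs to $L^2(\mu)$ almost surely. The measures $R_\Lambda\mu$ and $\mu_\Lambda P_t$ have the same moments, and both have finite exponential moments, so they are equal. By Jensen's inequality, $h(t)\le\log\E\int R_\Lambda^2\,\dd\mu\le\log Z(t)$.
\end{proof}

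\subsection{The construction}

\begin{proof}[Proof of Theorem \ref{thm:whole}(i)]
Let $t_j=2^jn^{-1/2}$ for $j\in\mathbb Z$, and choose $J\ge0$ with $1\le t_J<2$. We join $\mu_\Lambda$ to $\mu$ through the measures $\mu_\Lambda P_{t_j}$, $j\le J$, which tend to $\mu_\Lambda$ in $W_2$ as $j\to-\infty$. Use Result \ref{res:transport}(2) for each step from $t_j$ to $t_{j+1}$, and Result \ref{res:transport}(3) for the last step. Minkowski's inequality gives
\[
\big(\E W_2(\mu_\Lambda,\mu)^2\big)^{1/2}\le\sum_{j\le J}\sqrt{2t_jh(t_j)}.
\]
Apply Lemma \ref{lem:entropy} with $\theta=4^j$ for $j<0$ and $\theta=1$ for $j\ge0$. This yields
\[
t_jh(t_j)\le\begin{cases}\sqrt n\,2^{j}(5+2|j|),&j<0,\\ 4\sqrt n\,2^{-j}+t_j\log(n+1),&0\le j\le J.\end{cases}
\]
Summing the square roots, we find
\begin{equation}\label{eq:W2}
\E W_2(\mu_\Lambda,\mu)^2\le C\sqrt n.
\end{equation}

Given $\Lambda$, let $(X,Y)$ be an optimal coupling of $\mu_\Lambda$ and $\mu$. Then $Y$ is a Ginibre matrix independent of $\Lambda$. Let $\mathcal K(\Lambda,Y;\cdot)$ be the law of $X$ given $(\Lambda,Y)$.

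Now sample $(\Lambda_1,\Lambda_2)$ from $\pi_n$, sample an independent Ginibre matrix $Y$, and draw $X^{(j)}$ from $\mathcal K(\Lambda_j,Y;\cdot)$ for $j=1,2$. Each triple $(\Lambda_j,Y,X^{(j)})$ is distributed as $(\Lambda,Y,X)$. So $X^{(j)}$ is a Ginibre matrix with spectrum $\Lambda_j$, and \eqref{eq:W2} gives $\E\gn{X^{(1)}-X^{(2)}}^2\le4C\sqrt n$. The claim follows from \eqref{eq:gamma}.
\end{proof}

\subsection{The lower bound}
Here we apply Lemma \ref{lem:powers} with $K$ growing as a power of $n$. This requires the following estimate, which is proved at the end of the section.

\begin{lemma}\label{lem:wick}
Let $w_1,\dots,w_m$, $m\le4$, be nonempty words in $X,X^*$ of total length $q$. Suppose that, read cyclically, they contain at most $8$ changes of letter in total. Suppose that $\ell=\lim_nn^{-J}\,\E\prod_i\Tr w_i$ is finite for an integer $J\ge0$. Then $\ell\le q^{72}$, and for $n\ge2q^{12}$,
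\[
\Big|n^{-J}\,\E\prod_i\Tr w_i-\ell\Big|\le2q^{84}/n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:whole}(ii)]
We may assume $n^2(1-\gamma_n)\le\log n$. Put
\[
K=\lfloor n^{1/300}\rfloor,\qquad M=n^{1/3},\qquad X=X^{(1)},\qquad D=X^{(2)}-X^{(1)}.
\]
Lemma \ref{lem:wick} and the convergence of $*$-moments give, for $j,l<K$,
\[
\E\Tr\big((X^j(X^*)^j)^2\big)\le CK^{72}n,\qquad \E\big|n^{-1}\Tr(X^j(X^*)^l)-\delta_{jl}\big|^2\le CK^{84}/n.
\]
Thus $\Prob(\max_{j<K}\|X^j\|>M)\le CK^{73}n^{-1/3}\to0$ and $\Prob(\|\mathcal G_K(X)\|>2)\le CK^{86}/n\to0$. By \eqref{eq:gamma}, we also have $\Prob(\hs D>(2KM)^{-1})\le8K^2n^{-1/3}\log n\to0$. Since $M\sqrt K=o(\sqrt n)$, Lemma \ref{lem:powers} provides an event $\mathcal A$ of probability $1-o(1)$ on which
\[
S:=\sum_{k\le K}|T_k(X^{(1)})-T_k(X^{(2)})|^2\le4n\hs D^2.
\]

For fixed $k$, $\Tr X^k$ converges to a Gaussian with variance $k$ and mean $0$ or $1$ \cite{BCG}. Its moments converge too, as it is a Gaussian polynomial of fixed degree. Lemma \ref{lem:wick} with $J=0$ then gives $\operatorname{Var}\Tr X^k=k+o(1)$ and $\E|\Tr X^k|^4\le Ck^2$, uniformly in $k\le K$. Since the spectra are independent, $\E S=(2+o(1))\log K$. By Minkowski's inequality, $(\E S^2)^{1/2}\le C\log K$, so that $\E[S\mathbf 1_{\mathcal A^c}]=o(\log K)$. Therefore
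\[
8n^2(1-\gamma_n)=4n\,\E\hs D^2\ge\E[S\mathbf 1_{\mathcal A}]=(2+o(1))\log K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wick}]
We may assume that $q$ is even. Each letter has a row end and a column end, corresponding to the two indices of the underlying entry of $X$. Each of the $q$ summation indices joins two ends of cyclically consecutive letters. A Wick pairing matches the row ends of two paired letters, and also their column ends. It thereby splits the indices into classes $B$, and contributes $n^j$, where $j=\sum_B(1-|B|/2)$. Hence
\[
\E\prod_i\Tr w_i=\sum_jN_jn^j,
\]
where $N_j\ge0$ counts pairings and does not depend on $n$.

A class of size one joins two ends of the same type, so it can occur only at a change of letter. There are at most $8$ such classes. Consequently $j\le4$ and $\sum_{|B|\ge3}(|B|-2)\le8-2j$. Call an index \textit{exceptional} if its class does not have size two. There are at most $8+3(8-2j)=32-6j$ exceptional indices.

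At any other index, the partner of the preceding letter determines the second index of the class. It therefore also determines the partner of the following letter. So a pairing can be recovered from the list of the letters which begin a word or follow an exceptional index, together with their partners. This list has at most $36-6j$ items, whence $N_j\le q^{72-12j}$.

Finiteness of $\ell$ forces $N_j=0$ for $j>J$, and $\ell=N_J\le q^{72}$. For $n\ge2q^{12}$, the remaining terms satisfy $\sum_{j<J}q^{72-12j}n^{j-J}\le2q^{84}/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields}, 182, 2022.

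\bibitem{BCH} P.~Bourgade, G.~Cipolloni, and J.~Huang. Fluctuations for non-Hermitian dynamics. arXiv:2409.02902.

\bibitem{CES1} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder. Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. \emph{Comm. Pure Appl. Math.}, 76, 2023.

\bibitem{CES2} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder. Mesoscopic central limit theorem for non-Hermitian random matrices. \emph{Probab. Theory Related Fields}, 188, 2024.

\bibitem{Ede} A.~Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.}, 60, 1997.

\bibitem{EH} D.~Elimelech and W.~Huleihel. Detection of correlated random vectors. arXiv:2401.13429.

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society, 2009.

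\bibitem{JR} I.~Jana and S.~Rani. CLT for LES of correlated non-Hermitian random matrices. arXiv:2503.22542.

\bibitem{Kol} O.~Kolupaiev. Spectral independence of almost fully correlated random matrices. arXiv:2503.21472.

\bibitem{MM} Y.~Ma and X.~Meng. Dynamics and noise sensitivity of the spectral radius of the complex Ginibre ensemble. arXiv:2612.21398.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem{RS} B.~Rider and J.~W. Silverstein. Gaussian fluctuations for non-Hermitian random matrix ensembles. \emph{Ann. Probab.}, 34, 2006.

\bibitem{RV} B.~Rider and B.~Vir\'ag. The noise in the circular law and the Gaussian free field. \emph{Int. Math. Res. Not.}, 2007.

\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

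\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
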